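# Nested Online Adaptive Principal Component Analysis: One Basis for All Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Principal Component Analysis (PCA) returns an ordered basis whose first $k$ vectors are optimal for every $k$. Online PCA algorithms for changing environments fix $k$ in advance, and their outputs for different ranks need not be nested. We show that one ordered basis can serve all ranks online. In dimension $n$, our algorithm has adaptive regret at most $3\sqrt{Tk(n-k)/n}$ for all $k$ simultaneously. For $k\le n/2$ this is optimal up to a constant factor, even for static regret at a single known rank. The algorithm stores one matrix and one vector, and it has no parameter to tune. Its forgetting step is an isotonic regression on the eigenvalues. We extend it to variance minimization, where it has the optimal order at every rank. Finally, we give a meta-algorithm that merges arbitrary online PCA algorithms of arbitrary ranks into one ordered basis. This yields dynamic and loss-dependent regret bounds for all ranks and all time intervals at once.

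## 1 Introduction

A single eigendecomposition solves the batch PCA problem for every rank, because the optimal subspaces are nested. This lets a user choose the number of components afterwards. It also lets one stream of coefficients serve receivers with different bandwidths, each of which reads a prefix.

In online PCA [3], the rank $k$ is an input of the algorithm. For changing environments, Yuan [1, Chapter 4] and Yuan and Lamperski [2] added a fixed-share step to the update. They bounded the *adaptive regret*, which is the largest regret over any time interval, using one matrix update per time step and no pool of algorithms. However, their update depends on $k$. Copies run with different ranks forget different parts of the past, so their matrices need not commute.

We ask whether one ordered basis can have small adaptive regret at all ranks at once, and whether one update per time step is enough to maintain it. The answer to both questions is yes. Our results are the following.

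1. We give a parameter-free algorithm with one eigendecomposition per time step and adaptive regret at most $3\sqrt{Tk(n-k)/n}$ for every $k$ (Theorem 1). With a forgetting factor, it also tracks moving subspaces (Theorem 2).
2. For general covariance matrices, a change of potential gives adaptive regret $O(d\sqrt{T\ln(n/d)})$ for every $k$, where $d=\min\{k,n-k\}$ (Theorem 3).
3. Any $N$ online PCA algorithms can be merged into one ordered basis. On an interval where one of them has loss $L$, the extra loss at its rank is $O(\sqrt{L\ln(NT)}+\ln(NT))$ (Theorem 4).
4. Consequently, one basis has regret $O(\sqrt{LD}+D)$ at every rank and on every interval, where $L$ is the best loss in hindsight and $D\le k+\ln(nT)$ (Corollary 2). The bound in [1, 2] has the same form, but it covers one rank, needs a bound on $L$ in advance, and has $D$ of order $(n-k)\ln(nT)$.

**Notation.** We write $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$, $\|A\|_F$ for the Frobenius norm, and $A\oplus B$ for a block-diagonal matrix. A vector is *sorted* if its entries are non-increasing. The sorted eigenvalues of a symmetric matrix $A$ are $\lambda(A)$. The vector $\mathbf 1_k\in\mathbb R^n$ has $k$ ones followed by zeros. For sorted vectors, $a\prec b$ means that $\mathbf 1_k^\top a\le \mathbf 1_k^\top b$ for all $k$, with equality for $k=n$. Scalar functions act on the entries of vectors and on the eigenvalues of symmetric matrices. The set of rank-$k$ orthogonal projections is $\mathcal S_k$. We use Ky Fan's identity
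$$\max_{Q\in\mathcal S_k}\langle A,Q\rangle=\mathbf 1_k^\top\lambda(A).\tag{1}$$

## 2 Related Work

**Online PCA.** Warmuth and Kuzmin [3] proved loss-dependent bounds on the static regret. Nie, Kotłowski and Warmuth [4] found the optimal static rates for each fixed rank. For one rank, the usual analysis of projected gradient descent [6] also gives $O(\sqrt{kT})$ adaptive regret, with a step size and a projection that depend on $k$. Recent work on drift [7] and on memory [8] also fixes the rank.

The perturbed-leader method [5] orders the eigenvectors of one matrix, so it is nested by construction. However, its noise level is tuned to $k$, and its guarantee is a static bound of $O(n^{1/4}\sqrt{kT})$. We are not aware of an earlier adaptive regret bound for nested subspaces.

**Several objectives at once.** Our problem is an instance of Blackwell approachability [9, 10]. General frameworks such as [13] give simultaneous guarantees for many decision problems, at the cost of logarithmic factors and of solving a game at each time step. Algorithm 1 follows the pattern of regret matching$^+$ [11] and the conic Blackwell algorithm [12]: accumulate the regret, then move back into a cone. The new ingredient is a cone, defined by majorization, in which one matrix and one vector record the regrets of all ranks.

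**Other tools.** Online learning over the permutahedron was studied in [14], and projection onto it by isotonic regression in [15]. Those methods control one fixed weighted sum over positions, whereas we control every prefix separately. Section 6 mixes over learning rates as in [18]. The weights in Section 7 combine the update of [16] with a share step in the spirit of [17].

## 3 Problem Formulation

At each time $t$, the algorithm draws an orthogonal matrix $U_t=[u_{t,1},\dots,u_{t,n}]$. This defines the nested projections $P_t^k=\sum_{i\le k}u_{t,i}u_{t,i}^\top$ for $1\le k<n$. Then a matrix $C_t$ is revealed. Except in Section 6, $C_t=x_tx_t^\top$ with $\|x_t\|\le1$.

The expected compression loss at rank $k$ is $\ell_t^k=\mathbb E\langle I-P_t^k,C_t\rangle$. We want to bound, for all $k$ at once, the adaptive regret
$$\mathcal R_a^k=\max_{[r,s]\subset[1,T]}\Big\{\sum_{t=r}^s\ell_t^k-\min_{Q\in\mathcal S_k}\sum_{t=r}^s\langle I-Q,C_t\rangle\Big\}.$$

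Let $p_t$ be the vector of expected explained variances, $p_{t,i}=\mathbb E[u_{t,i}^\top C_tu_{t,i}]$. Its entries lie in $[0,1]$ and sum to $\mathrm{Tr}\,C_t$. The regret at time $t$ against $Q\in\mathcal S_k$ is
$$\delta_t(Q)=\ell_t^k-\langle I-Q,C_t\rangle=\langle Q,C_t\rangle-\mathbf 1_k^\top p_t.$$

A first attempt is to run one algorithm per rank and couple their random choices. This requires their expected projections to increase with $k$. For diagonal matrices that condition is also sufficient, by Birkhoff's theorem. For general matrices it is not, which reflects a known fact about quantum measurements [20].

**Example.** Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$, and let $M_i=\frac23v_iv_i^\top\otimes I_3$. Then $\mathrm{Tr}\,M_i=2$ and $0\preceq M_1\preceq M_1+M_2\preceq I_6$. Suppose that random projections $P\preceq P'$ of ranks 2 and 4 had means $M_1$ and $M_1+M_2$. Almost surely, the ranges of $P$ and $P'-P$ would be $v_1\otimes F_1$ and $v_2\otimes F_2$ for two planes $F_1,F_2\subset\mathbb R^3$. These ranges are orthogonal and $v_1^\top v_2\neq0$, so $F_1\perp F_2$. This is impossible in $\mathbb R^3$.

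## 4 Ranking and Forgetting by Majorization

Our algorithms use two operations on vectors of eigenvalues. The first takes the place of the mixture decomposition of [3]. It selects a ranking instead of a subset.

**Lemma 1.** *Let $M$ be symmetric and let $b$ be sorted, with $\lambda(M)\prec b$. Given an eigenbasis of $M$, we can draw a random ordering $U$ of it such that*
$$\mathbb E[U\,\mathrm{diag}(b)\,U^\top]=M.$$
*This takes $O(n^2)$ operations, including the computation of the probability of each eigenvector in each position. If $U_t$ is drawn in this way, then $\langle M,C_t\rangle=b^\top p_t$ for every $C_t$.*

*Proof.* Write $M=E\,\mathrm{diag}(\lambda(M))E^\top$. A constructive lemma of Hardy, Littlewood and Pólya [19, Section 2.B] gives $\lambda(M)=K_1\cdots K_{n-1}b$, where each $K_i$ is a convex combination of the identity and a transposition matrix. Each $K_i$ is found in $O(n)$ operations.

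Replace each $K_i$ independently by the identity or its transposition, with the corresponding probabilities. The product is a random permutation matrix $\Pi$ with $\mathbb E\Pi=K_1\cdots K_{n-1}$. For $U=E\Pi$ we have $U\,\mathrm{diag}(b)U^\top=E\,\mathrm{diag}(\Pi b)E^\top$, whose mean is $M$. Taking the inner product with $C_t$ gives the last claim. ∎

The second operation takes the place of the fixed-share and capping steps. It restores the condition needed by Lemma 1.

**Lemma 2.** *Let $\phi:\mathbb R\to\mathbb R$ be differentiable and strictly convex, with $\phi(a)\to\infty$ as $|a|\to\infty$. For sorted $y,z\in\mathbb R^n$, let*
$$\nu=\operatorname*{argmin}_{\nu_1\ge\dots\ge\nu_n}\ \sum_{i=1}^n\big(\phi(y_i-\nu_i)+\phi(z_i+\nu_i)\big).\tag{2}$$
*Then $y^+=y-\nu$ and $z^+=z+\nu$ are sorted, and $\phi'(y^+)\prec\phi'(z^+)$.*

*Proof.* The gradient of the objective at $\nu$ is $g=\phi'(z^+)-\phi'(y^+)$. Put $\Gamma_j=\mathbf 1_j^\top g$ and $\Gamma_0=0$. The vector $\nu+\epsilon\mathbf 1_j$ is feasible for $\epsilon\ge0$. It is also feasible for small negative $\epsilon$ if $j=n$ or $\nu_j>\nu_{j+1}$. Hence $\Gamma_j\ge0$ for all $j$, with equality in those two cases.

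The vector $z^+$ is a sum of sorted vectors, so it is sorted. If $\nu_j=\nu_{j+1}$, then $y_j^+\ge y_{j+1}^+$ because $y$ is sorted. Otherwise $\Gamma_j=0$, so $g_j=-\Gamma_{j-1}\le0$ and $g_{j+1}=\Gamma_{j+1}\ge0$. Since $\phi'$ is strictly increasing,
$$y_j^+\ge z_j^+\ge z_{j+1}^+\ge y_{j+1}^+.$$
Thus $\phi'(y^+)$ and $\phi'(z^+)$ are both sorted. The conditions $\Gamma_j\ge0$ and $\Gamma_n=0$ are then exactly the claimed majorization. ∎

For $\phi(a)=a^2$, the vector $\nu$ is the non-increasing isotonic regression of $(y-z)/2$. The pool-adjacent-violators method computes it in $O(n)$ operations. For general $\phi$, the same method uses $O(n)$ one-dimensional minimizations [21].

## 5 Nested Online Adaptive PCA

Our algorithm keeps a matrix $Y_t$, which accumulates the data, and a vector $z_t$, from which it subtracts the variance explained at each position.

> **Algorithm 1: Nested online adaptive PCA**
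>
> **Input:** potentials $\phi_t$ as in Lemma 2 (default $\phi_t(a)=a^2$) and a forgetting factor $\gamma\in[0,1]$ (default $\gamma=1$).
>
> Set $Y_1=0$ and $z_1=0$. For $t=1,2,\dots$:
>
> 1. Draw $U_t$ by Lemma 1 with $M=\phi_t'(Y_t)$ and $b=\phi_t'(z_t)$.
> 2. Receive $C_t$ and compute $p_t$.
> 3. Decompose $\gamma Y_t+C_t=E\,\mathrm{diag}(y)E^\top$ with $y$ sorted. Let $z$ be the sorted rearrangement of $\gamma z_t-p_t$.
> 4. Compute $\nu$ from (2) with $\phi=\phi_{t+1}$, and set
> $$Y_{t+1}=E\,\mathrm{diag}(y-\nu)E^\top,\qquad z_{t+1}=z+\nu.$$

By Lemma 2, Step 1 is always possible. It reuses the eigenbasis $E$ from the previous time step. With the default choices, a time step therefore costs one eigendecomposition and $O(n^2)$ further operations.

For the analysis, with $Q\in\mathcal S_k$, we define the $2n\times2n$ matrices
$$Z_t=Y_t\oplus\mathrm{diag}(z_t),\qquad G_t=C_t\oplus\mathrm{diag}(-p_t),\qquad \widehat Q=Q\oplus\mathrm{diag}(\mathbf 1_k).$$
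Then $\delta_t(Q)=\langle G_t,\widehat Q\rangle$, so we can view $\langle Z_t,\widehat Q\rangle$ as the regret recorded against $Q$. The next lemma shows that sorting and Step 4 never increase the potential and never decrease a recorded regret, whatever the rank.

**Lemma 3.** *For all $t$, all $k$ and all $Q\in\mathcal S_k$:*

1. $\mathrm{Tr}\,Z_t=0$ *and* $\langle\phi_t'(Z_t),G_t\rangle=0$;
2. $\mathrm{Tr}\,\phi_{t+1}(Z_{t+1})\le\mathrm{Tr}\,\phi_{t+1}(\gamma Z_t+G_t)$;
3. $\delta_t(Q)\le\langle Z_{t+1}-\gamma Z_t,\widehat Q\rangle$.

*Proof.* We have $\mathrm{Tr}\,G_t=0$, and neither sorting nor Step 4 changes the total trace. The second identity in part 1 is the last claim of Lemma 1.

Part 2 holds because sorting does not change the potential and $\nu=0$ is feasible in (2).

For part 3, we write
$$\langle Z_{t+1}-\gamma Z_t-G_t,\widehat Q\rangle=\Big[\mathbf 1_k^\top\nu-\langle E\,\mathrm{diag}(\nu)E^\top,Q\rangle\Big]+\Big[\mathbf 1_k^\top z-\mathbf 1_k^\top(\gamma z_t-p_t)\Big].$$
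The first bracket is non-negative by (1), since $\nu$ is sorted. The second is non-negative because sorting maximizes every prefix sum. ∎

An interval can start at any time, so we need to bound the recorded regrets from both sides.

**Lemma 4.** *Let $\phi_t(a)=a^2$ and $\kappa_k=\sqrt{k(n-k)/n}$. Then $\|Z_{t+1}\|_F^2\le\gamma^2\|Z_t\|_F^2+2$. Moreover, if $\|Z_t\|_F^2\le2B^2$ for some $B\ge0$, then $\|Y_t\|_F\le B$ and*
$$-\kappa_kB\le\langle Z_t,\widehat Q\rangle\le2\kappa_kB\qquad\text{for all }Q\in\mathcal S_k.$$

*Proof.* We have $\|G_t\|_F^2=\|C_t\|_F^2+\|p_t\|^2\le2$. The first claim follows from parts 1 and 2 of Lemma 3.

Since $\lambda(Y_t)\prec z_t$, we have $\|Y_t\|_F\le\|z_t\|$. Hence $\|Y_t\|_F\le B$, and also $\|Y_t\|_F+\|z_t\|\le2B$. Majorization gives $\mathrm{Tr}\,Y_t=\mathbf 1_n^\top z_t$, and both sides are zero because $\mathrm{Tr}\,Z_t=0$. Therefore
$$|\langle Y_t,Q\rangle|=\big|\langle Y_t,Q-\tfrac knI\rangle\big|\le\kappa_k\|Y_t\|_F,$$
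$$0\le\mathbf 1_k^\top z_t=\big(\mathbf 1_k-\tfrac kn\mathbf 1_n\big)^\top z_t\le\kappa_k\|z_t\|.$$
Here $\mathbf 1_k^\top z_t\ge0$ because $z_t$ is sorted and sums to zero. Adding the two lines proves the claim. ∎

These lemmas give our main result.

**Theorem 1.** *Run Algorithm 1 with $\phi_t(a)=a^2$ and $\gamma=1$ on any data with $\|x_t\|\le1$. For every rank $k$, every interval $[r,s]$ and every $Q\in\mathcal S_k$,*
$$\sum_{t=r}^s\delta_t(Q)\le\kappa_k\big(2\sqrt s+\sqrt{r-1}\big).$$
*In particular, $\mathcal R_a^k\le3\sqrt{Tk(n-k)/n}$ for all $k$ and $T$.*

*Proof.* By part 3 of Lemma 3, the sum is at most $\langle Z_{s+1},\widehat Q\rangle-\langle Z_r,\widehat Q\rangle$. By Lemma 4, $\|Z_t\|_F^2\le2(t-1)$. We apply the upper bound of Lemma 4 at time $s+1$ and its lower bound at time $r$. ∎

By (1), Theorem 1 says that on every interval, the variances explained by the successive components approximately majorize the spectrum of the data in that interval. When every $C_t$ is diagonal, we can take $E$ to be a permutation matrix. The algorithm then outputs one ranking of $n$ experts that competes with the best subset of every size.

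The state is a deterministic function of the data. So Theorem 1 also holds when $x_t$ depends on the earlier draws, with $\ell_t^k$ read as a conditional expectation. By Azuma's maximal inequality and a union bound over $k$, the realized adaptive regrets exceed the bound by at most $O(\sqrt{T\ln(2k/\epsilon)})$, for all $k$, with probability $1-\epsilon$.

A forgetting factor lets the same algorithm follow a moving comparator.

**Theorem 2.** *Run Algorithm 1 with $\phi_t(a)=a^2$ and $\gamma=1-B^{-2}$, where $B\ge1$. For every $k$, every interval $[r,s]$ of length $\tau$, and all $Q_r,\dots,Q_s\in\mathcal S_k$ with path length $V=\sum_{t=r+1}^s\|Q_t-Q_{t-1}\|_F$,*
$$\sum_{t=r}^s\delta_t(Q_t)\le B(3\kappa_k+V)+\frac{2\kappa_k\tau}{B}.$$

*Proof.* Lemma 4 gives $\|Z_t\|_F^2\le2/(1-\gamma^2)\le2B^2$ for all $t$. By part 3 of Lemma 3, the sum is at most
$$\langle Z_{s+1},\widehat Q_s\rangle-\gamma\langle Z_r,\widehat Q_r\rangle+\sum_{t=r+1}^s\Big(\langle Y_t,Q_{t-1}-Q_t\rangle+(1-\gamma)\langle Z_t,\widehat Q_t\rangle\Big).$$
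By Lemma 4, this is at most $3\kappa_kB+BV+2\kappa_k\tau/B$. ∎

Any two elements of $\mathcal S_k$ are within distance $2\kappa_k$. Thus, against comparators that are constant on each of $m$ intervals, the single choice $B=\sqrt{T/m}$ gives regret at most $5\sqrt{kmT}$ at every rank.

## 6 Extension to Online Adaptive Variance Minimization

Now let $C_t$ be any matrix with $0\preceq C_t\preceq I$. The loss $\ell_t^k$ is the expected variance along the last $n-k$ basis vectors. The case $k=n-1$ is variance minimization over the unit sphere, for which [1, 2] obtain adaptive regret $O(\sqrt{T\ln(nT)})$.

We only need to change the potential. Let $J=\lceil\sqrt{\ln(2n)}\rceil$ and $\eta_j=\min\{j/\sqrt T,\,1/2\}$, and define
$$\phi_t(a)=\sum_{j=1}^J2^{-j}e^{-\eta_j^2(t-1)}\cosh(\eta_ja).\tag{3}$$

**Theorem 3.** *Run Algorithm 1 with the potentials (3) and $\gamma=1$ on any matrices with $0\preceq C_t\preceq I$. For every $k$, with $d=\min\{k,n-k\}$,*
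$$\mathcal R_a^k\le24\,d\sqrt{T\ln(2n/d)}.$$

*Proof.* Lemma 3 did not use the rank of $C_t$, so it still applies. The eigenvalues of $G_t$ lie in $[-1,1]$, and $e^{a-a^2}\le1+a$ for $|a|\le1/2$. Hence $e^{-\eta^2}e^{\eta G_t}\preceq I+\eta G_t$ for $|\eta|\le1/2$. The Golden–Thompson inequality $\mathrm{Tr}\,e^{A+A'}\le\mathrm{Tr}(e^Ae^{A'})$ then gives
$$e^{-\eta^2}\,\mathrm{Tr}\,e^{\eta(Z_t+G_t)}\le\mathrm{Tr}\,e^{\eta Z_t}+\langle\eta e^{\eta Z_t},G_t\rangle.$$
We sum this over $\eta=\pm\eta_j$ with the weights in (3), and use Lemma 3:
$$\mathrm{Tr}\,\phi_{t+1}(Z_{t+1})\le\mathrm{Tr}\,\phi_t(Z_t)+\langle\phi_t'(Z_t),G_t\rangle=\mathrm{Tr}\,\phi_t(Z_t).$$
The initial value is at most $2n$. So $\mathrm{Tr}\cosh(\eta_jZ_t)\le2n\,2^je^{j^2}$ for all $j\le J$ and $t\le T+1$.

Fix $Q\in\mathcal S_k$ and let $j=\lceil\sqrt{\ln(2n/d)}\rceil$. If $j>\sqrt T/2$, the bound $\delta_t(Q)\le d$ already gives $\mathcal R_a^k\le dT\le2dj\sqrt T$.

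Otherwise $\eta_j=j/\sqrt T$. One of $\widehat Q$ and $I-\widehat Q$ is a projection $F$ of rank $2d$. Since $\mathrm{Tr}\,Z_t=0$, we have $|\langle Z_t,\widehat Q\rangle|=|\langle Z_t,F\rangle|$. Jensen's inequality for the density matrix $F/(2d)$ gives
$$\frac12\exp\Big(\frac{\eta_j|\langle Z_t,\widehat Q\rangle|}{2d}\Big)\le\cosh\Big(\frac{\eta_j\langle Z_t,F\rangle}{2d}\Big)\le\frac{\langle\cosh(\eta_jZ_t),F\rangle}{2d}\le\frac nd\,2^je^{j^2}.$$
Taking logarithms,
$$|\langle Z_t,\widehat Q\rangle|\le\frac{2d\sqrt T}{j}\big(\ln(2n/d)+j\ln2+j^2\big)\le6dj\sqrt T.$$
By part 3 of Lemma 3, the regret on any interval is at most $12dj\sqrt T$. Finally, $j\le2\sqrt{\ln(2n/d)}$. ∎

## 7 Meta-algorithm

Theorem 2 uses one forgetting factor for all ranks, although different ranks may change on different time scales. We may also want bounds that are small when the data compress well. Both can be obtained by running a pool of algorithms.

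Suppose we are given $N$ base algorithms. Algorithm $e$ has rank $k_e$. Before $x_t$ is revealed, it reports its expected projection $W_{t,e}$, so $0\preceq W_{t,e}\preceq I$ and $\mathrm{Tr}\,W_{t,e}=k_e$. Its loss is $\ell_{t,e}=\langle I-W_{t,e},x_tx_t^\top\rangle\in[0,1]$.

The example in Section 3 shows that one random basis cannot always reproduce all these matrices. However, it can reproduce any one non-negative combination of them, and this is enough.

**Lemma 5.** *For any $\pi_1,\dots,\pi_N\ge0$, we have $\lambda\big(\sum_e\pi_eW_{t,e}\big)\prec\sum_e\pi_e\mathbf 1_{k_e}$.*

*Proof.* For $Q\in\mathcal S_j$ we have $\langle W_{t,e},Q\rangle\le\min\{j,k_e\}=\mathbf 1_j^\top\mathbf 1_{k_e}$, with equality if $j=n$. Multiply by $\pi_e$, sum over $e$, and apply (1). ∎

> **Algorithm 2: Nesting meta-algorithm**
>
> Let $h=\lceil\log_2(2T)\rceil$ and $\mathcal H=\{2^{-1},\dots,2^{-h}\}$. Set $w_{1,e,\beta}=1$ for all $e$ and all $\beta\in\mathcal H$. For $t=1,\dots,T$:
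>
> 1. Set $\pi_{t,e}=\sum_{\beta\in\mathcal H}\beta\,w_{t,e,\beta}$.
> 2. Draw $U_t$ by Lemma 1 with $M=\sum_e\pi_{t,e}W_{t,e}$ and $b=\sum_e\pi_{t,e}\mathbf 1_{k_e}$.
> 3. Receive $x_t$, pass it to the base algorithms, and compute $\rho_{t,e}=\ell_t^{k_e}-\ell_{t,e}$.
> 4. Set $w_{t+1,e,\beta}=w_{t,e,\beta}(1+\beta\rho_{t,e})+1$.

**Theorem 4.** *Let $A=\ln(Nh(T+1))$. For every base algorithm $e$ and every interval $[r,s]$, with $L_e=\sum_{t=r}^s\ell_{t,e}$, Algorithm 2 satisfies*
$$\sum_{t=r}^s\ell_t^{k_e}\le L_e+9\sqrt{AL_e}+8A.$$

*Proof.* Step 2 is possible by Lemma 5. By Lemma 1,
$$\sum_{e,\beta}\beta\,w_{t,e,\beta}\,\rho_{t,e}=\langle M,C_t\rangle-b^\top p_t=0.$$
So the total weight at time $t$ is exactly $Nht$. Since $|\beta\rho_{t,e}|\le1/2$, every weight is at least 1, and
$$\prod_{t=r}^s(1+\beta\rho_{t,e})\le w_{s+1,e,\beta}\le Nh(T+1).$$

Let $R=\sum_{t=r}^s\rho_{t,e}$. Since $-\ell_{t,e}\le\rho_{t,e}\le1$, we have $\rho_{t,e}^2\le|\rho_{t,e}|\le\rho_{t,e}+2\ell_{t,e}$. Taking logarithms and using $\ln(1+a)\ge a-a^2$ gives $\beta R-\beta^2(R+2L_e)\le A$. Hence
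$$R\le\frac{2A}\beta+4\beta L_e\qquad\text{for all }\beta\in\mathcal H.$$

If $L_e\le2A$, then $\beta=1/2$ gives $R\le8A$. Otherwise $\beta^*=\sqrt{A/(2L_e)}$ lies in $[2^{-h},1/2)$, because $A\ge\ln2$ and $L_e\le T$. Choosing $\beta\in\mathcal H\cap(\beta^*/2,\beta^*]$ gives $R\le6\sqrt{2AL_e}\le9\sqrt{AL_e}$. ∎

Our first application lets each rank follow its own time scale.

**Corollary 1.** *With $O(\log T)$ eigendecompositions per time step, one ordered basis satisfies*
$$\sum_{t=r}^s\delta_t(Q_t)=O\Big(\sqrt{\tau\big(k+\sqrt k\,V+\ln(nT)\big)}\Big)$$
*for every rank $k$, every interval $[r,s]$ of length $\tau$, and every sequence in $\mathcal S_k$ with path length $V$ on that interval.*

*Proof.* Run the algorithm of Theorem 2 for each $B\in\{1,2,4,\dots\}$ with $B\le\sqrt T$. Each copy supplies $n-1$ base algorithms, whose expected projections share one eigenbasis.

Since $V\le2\kappa_k(\tau-1)$, the number $\sqrt{\kappa_k\tau/(\kappa_k+V)}$ lies in $[1/\sqrt2,\sqrt T]$. It is therefore within a factor 2 of some $B$ in the grid. By Theorem 2, that copy has regret $O(\sqrt{\tau\kappa_k(\kappa_k+V)})$, and $\kappa_k\le\sqrt k$. The extra loss of Algorithm 2 is at most $\min\{\tau,\,9\sqrt{A\tau}+8A\}\le17\sqrt{A\tau}$, where $A=O(\ln(nT))$. ∎

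The second application gives the loss-dependent bound. Let $d_k=(n-k)\ln\frac n{n-k}$, which satisfies $\ln2\le d_k\le k$.

**Corollary 2.** *In polynomial time per step, one ordered basis satisfies*
$$\sum_{t=r}^s\ell_t^k-L=O\big(\sqrt{LD}+D\big),\qquad D=d_k+\ln(nT),$$
*for every rank $k$ and every interval $[r,s]$, where $L$ is the loss of the best rank-$k$ projection on that interval.*

*Proof.* We use the following result of [3]. On data with $\|x_t\|\le1$, their uncentered rank-$k$ algorithm, started from $I/n$ with step size $\eta$, has expected loss at most $(\eta L+d_k)/(1-e^{-\eta})$.

Take one base algorithm for each rank, each $\eta\in\mathcal H$ and each starting time. Each reports $\frac knI$ until it starts. Then $N\le nhT$, so $A=O(\ln(nT))$.

Since $\eta/(1-e^{-\eta})\le1+\eta$, a copy started at time $r$ has $L_e\le L+\eta L+d_k/\eta+d_k$. If $L\le4d_k$, choose $\eta=1/2$. Otherwise choose the largest $\eta\in\mathcal H$ with $\eta\le\sqrt{d_k/L}$. In both cases $L_e\le L+3\sqrt{Ld_k}+5d_k$, and Theorem 4 completes the proof. ∎

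## 8 A Lower Bound

To measure the price of nesting, we compare with algorithms that serve only one rank. The order of the next bound is known from [4]. We include a proof to make the constant explicit.

**Proposition 1.** *Let $k\le n/2$, and let $m$ divide $T$ with $T\ge mk$. For every rank-$k$ algorithm there are data on which its regret is at least $\frac14\sqrt{kmT}$, against a comparator that is constant on each of $m$ intervals. In particular, its worst-case static and adaptive regrets are at least $\frac14\sqrt{kT}$.*

*Proof.* Draw the $x_t$ independently and uniformly from $2k$ coordinate vectors, grouped into $k$ pairs. The algorithm explains at most $T/2$ of the variance in expectation.

Split time into $m$ equal intervals. In each interval, the comparator keeps the more frequent vector of every pair. Let $\xi$ be the difference between the two counts for one pair in one interval, and let $v=T/(mk)\ge1$. Then $\mathbb E\xi^2=v$ and $\mathbb E\xi^4\le v+3v^2\le4v^2$. Hölder's inequality gives
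$$\mathbb E|\xi|\ge\frac{(\mathbb E\xi^2)^{3/2}}{(\mathbb E\xi^4)^{1/2}}\ge\frac{\sqrt v}2.$$
So the comparator explains at least $T/2+mk\sqrt v/4=T/2+\frac14\sqrt{kmT}$ in expectation. ∎

Thus Theorem 1 is within a factor 12 of optimal for every $k\le\min\{n/2,T\}$. The switching bound after Theorem 2 is within a factor 20 under the conditions of Proposition 1. If in addition $k/\ln(nT)\to\infty$, the extra loss in Theorem 4 is $o(\sqrt{kT})$. For these ranks, nesting any given family of algorithms, one per rank, increases the worst-case adaptive regret by a factor of at most $1+o(1)$.

For matrices with $0\preceq C_t\preceq I$, [4] shows that every rank-$k$ algorithm has worst-case static regret $\Omega(d\sqrt{T\ln(n/d)})$ once $T$ is large enough in terms of $n$. So Theorem 3 has the optimal order at every rank.

## 9 Conclusion

The nested structure of batch PCA can be kept in a changing adversarial environment. One matrix, one vector and an isotonic regression give the optimal order of adaptive regret at all ranks up to $n/2$, and at all ranks for general covariance matrices. With a pool, the guarantees of arbitrary single-rank algorithms carry over to one ordered basis, up to the additive term in Theorem 4.

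For rank-one data and $k$ close to $n$, Theorem 1 does not match the static single-rank rate of [4]. Corollary 2, with $L\le T(n-k)/n$, recovers that rate for large $T$, up to the term $\ln(nT)$ in $D$, but it uses a pool. We leave open whether one update per time step is enough for loss-dependent bounds at all ranks.
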